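\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}

\newcommand{\mH}{\mathbf{H}}
\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\defeq}{\triangleq}
\newcommand{\slack}{\operatorname{sl}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\wdet}{w_{\mathrm{absdet}}}
\newcommand{\wperm}{w_{\mathrm{perm}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{Product-Pseudo-Codewords of Monomial Quasi-Cyclic Codes:
       Exponential versus Factorial Pseudo-Weight}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  If the parity-check matrix of a binary code is a full $J \times I$ array of
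  circulant permutation matrices, $2 \leq J < I$, then determinants show that
  the minimum Hamming distance is at most $(J{+}1)!$. We introduce
  product-pseudo-codewords, which show that the minimum AWGNC pseudo-weight is
  at most $3 \cdot (507/11)^J$. They also give the exact growth rate: as $J
  \to \infty$, the best minimum pseudo-weight of such a matrix is
  $\gamma^{J+o(J)}$, where $\gamma \in [5, 507/11]$ is defined by a single
  block row. In contrast, if the circulant shifts are sufficiently generic
  (depending on $J$ and $I$), then every non-zero absdet-pseudo-codeword and
  every non-zero perm-pseudo-codeword has pseudo-weight at least
  $(J!)^{1-o(1)}$.
\end{abstract}

\begin{IEEEkeywords}
  Absdet-pseudo-codeword, fundamental cone, perm-pseudo-codeword,
  product-pseudo-codeword, pseudo-weight, quasi-cyclic code.
\end{IEEEkeywords}

\section{Introduction}

In~\cite{SV09}, Smarandache and Vontobel obtained vectors in the fundamental
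cone of a parity-check matrix from the determinants and permanents of its
square submatrices. These absdet-pseudo-codewords and perm-pseudo-codewords
are integer counterparts of the codewords with which MacKay and
Davey~\cite{MD01} bounded by $(J{+}1)!$ the minimum distance of a code defined
by a $J \times I$ array of commuting permutation matrices (see
also~\cite{SV12}). Kasai~\cite{Kasai26} recently proved that, for fixed $2
\leq J < I$, almost all arrays of large circulant permutation matrices attain
this bound. The minimum pseudo-weight, which is the corresponding parameter
for linear-programming decoding~\cite{FWK05,VK05}, inherits the bound, and we
know of no better length-independent bound that holds for all these arrays.
(Particular codes with pseudo-weight below their distance are
known~\cite{SPVC09}, and the canonical-completion bound of~\cite{VK05} grows
with the length.)

For these codes, then, determinants find the lightest codewords. Do
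determinants or permanents also come close to the lightest pseudo-codewords?
We show that for large $J$ they do not, and we determine the exponential rate
that a better construction can reach. Let $\wmin$, $\wdet$, and $\wperm$ be
the smallest AWGNC pseudo-weight of a non-zero pseudo-codeword,
absdet-pseudo-codeword, and perm-pseudo-codeword, respectively. There are
absolute constants $\gamma \in [5, 507/11]$ and $C$ with the following
property. Fix $\varepsilon \in (0,1)$ and $I > J \geq J_0(\varepsilon)$, and
choose the circulant shifts independently and uniformly. Then, with
probability tending to $1$ as the circulant size grows,
\begin{gather}
  (\gamma-\varepsilon)^J \leq \wmin \leq (\gamma+\varepsilon)^J ,
     \label{eq:main:1} \\
  J! \, / \, \big( C \ln(2J) \big)^J \leq \wdet \leq (J{+}1)! \, ,
     \label{eq:main:2} \\
  J! \leq \wperm \, .
     \label{eq:main:3}
\end{gather}
The upper bound in~\eqref{eq:main:1} holds for every choice of shifts. The
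closest earlier result to the lower bound in~\eqref{eq:main:2} is the theorem
of Draisma, Kahle, and Wiersig~\cite{DKW23} that a non-zero polynomial
vanishing on all matrices of rank less than $J$ has at least $J!$ terms. A
count of terms gives no lower bound on a pseudo-weight, since most of the
terms may be tiny, so we prove a version that accounts for their sizes.

Section~\ref{sec:notation} fixes the notation, and
Section~\ref{sec:definition} defines product-pseudo-codewords. Two examples
follow in Section~\ref{sec:examples}. We prove~\eqref{eq:main:1} in
Section~\ref{sec:properties}, and the lower bounds in~\eqref{eq:main:2}
and~\eqref{eq:main:3} in Section~\ref{sec:lower}. Some open questions are
collected in Section~\ref{sec:conclusions}.

\section{Basic Notations and Definitions}
\label{sec:notation}

We write $[k] \defeq \{0, \ldots, k{-}1\}$, and $\Z_r$ for the integers modulo
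$r$. Unit vectors and unit matrices are denoted by $e_i$ and $e_{j,i}$, and
row $j$ of a matrix $x$ by $x_j$. The AWGNC pseudo-weight~\cite{VK05} of a
non-zero, absolutely summable function $f$ on a countable set is
\begin{align*}
  w(f) \defeq \|f\|_1^2 / \|f\|_2^2
       \geq \|f\|_1 / \|f\|_\infty \geq 1 \, .
\end{align*}

\begin{definition}
  The slack of a summable family $v = (v_i)_i$ of non-negative numbers is
  $\slack(v) \defeq \sum_i v_i - 2 \max_i v_i$. The family is \emph{balanced}
  if $\slack(v) \geq 0$, i.e., if no member exceeds the sum of the others. The
  fundamental cone $\set{K}(\mH)$ of a parity-check matrix $\mH$ consists of
  the non-negative vectors that are balanced on the support of every row. Its
  elements are the pseudo-codewords of $\mH$.
\end{definition}

The slack is superadditive, and so sums of balanced families are balanced.

\begin{definition}
  Let $2 \leq J < I$. The $J \times I$ \emph{monomial matrix} with shifts
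  $s_{j,i} \in \Z_r$ is the $Jr \times Ir$ zero-one matrix $\mH$ whose check
  $(j,t) \in [J] \times \Z_r$ involves the bits $(i, t - s_{j,i})$, $i \in
  [I]$. For $x \in \Z^{J \times I}$ let
  \begin{align*}
    \sigma(x) \defeq \textstyle\sum_{j,i} x_{j,i} s_{j,i} \in \Z_r \, .
  \end{align*}
  We call $\mH$ \emph{$N$-generic} if $\sigma(x) \neq 0$ whenever $0 <
  \|x\|_\infty \leq N$.
\end{definition}

The choice $r = (N{+}1)^{JI}$, $s_{j,i} = (N{+}1)^{jI+i}$ is $N$-generic. By a
union bound, uniformly random shifts are $N$-generic with probability at least
$1 - N (2N{+}1)^{JI} / r$. It therefore suffices to
prove~\eqref{eq:main:1}--\eqref{eq:main:3} for $N$-generic matrices with $N$
large.

Given a zero-one matrix with $m$ rows and a set $\set{S}$ of $m{+}1$ columns,
the absdet-pseudo-codeword and the perm-pseudo-codeword based on $\set{S}$
vanish outside $\set{S}$. At $v \in \set{S}$ they equal, respectively, the
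absolute determinant and the permanent over $\Z$ of the submatrix with columns
$\set{S} \setminus \{v\}$. Both lie in the fundamental cone~\cite{SV09}.

The rows of a monomial matrix $\mH$ are dependent over $\R$, because every
block row sums to the all-one vector, and so all these determinants are zero.
We therefore compute absdet-pseudo-codewords from any set of rows that is a
basis of the real row space. By~\cite[Lemmas~6 and~7]{SV09}, they are then the
componentwise absolute values of real null vectors of $\mH$, and they lie in
$\set{K}(\mH)$. Perm-pseudo-codewords are computed from $\mH$ itself. This
fixes the meaning of $\wdet(\mH)$ and $\wperm(\mH)$.

Most of our arguments take place in the infinite system that results from
treating the shifts as independent symbols.

\begin{definition}
  For $J, I \geq 1$, consider absolutely summable functions $f : [I] \times
  \Z^{J \times I} \to \R$. The check $(j,z) \in [J] \times \Z^{J \times I}$
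  involves the values $f(i, z - e_{j,i})$, $i \in [I]$. Let $\set{K}_{J,I}$ be
  the set of non-negative $f$ that are balanced at every check, and
  $\set{Z}_{J,I}$ the set of $f$ that sum to zero at every check. Given a
  monomial matrix, the \emph{wrapping} of $f$ is the vector with components
  $\sum_{x :\, \sigma(x) = t} f(i,x)$, $(i,t) \in [I] \times \Z_r$.
\end{definition}

The next lemma is a multivariate form of an observation in~\cite{SPVC09}.

\begin{lemma}
  \label{lemma:wrap}
  Wrapping maps $\set{Z}_{J,I}$ into the real null space of $\mH$. It maps
  $\set{K}_{J,I}$ into $\set{K}(\mH)$ without increasing pseudo-weights.
\end{lemma}

\begin{IEEEproof}
  The family of wrapped values at the check $(j,t)$ is the sum of the families
  at the checks $(j,z)$ with $\sigma(z) = t$. For non-negative $f$, wrapping
  preserves the $1$-norm and cannot decrease the $2$-norm.
\end{IEEEproof}

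\section{Definition of Product-Pseudo-Codewords}
\label{sec:definition}

The construction solves the inequalities of one block row and then multiplies
$J$ copies of the solution. Let $\Lambda$ be the group of integer sequences
$(y_0, y_1, \ldots)$ with finitely many non-zero entries. We identify $\Z^k$
with the sequences supported on $[k]$.

\begin{definition}
  A \emph{seed} is a pair $(c,g)$, where $c = (c_i)_{i \geq 0}$ and $g :
  \Lambda \to \R$ are non-negative, non-zero, and summable, such that
  \begin{align*}
    \big( c_i \, g(z - e_i) \big)_{i \geq 0}
      \text{ is balanced for every } z \in \Lambda \, .
  \end{align*}
  It has \emph{width} $k$ if $c$ is supported on $[k]$ and $g$ on $\Z^k$. We
  define
  \begin{align*}
    \gamma \defeq \inf \big\{ w(g) \bigm| (c,g) \text{ is a seed} \big\} \, .
  \end{align*}
\end{definition}

\begin{definition}
  Let $\mH$ be a $J \times I$ monomial matrix and $(c,g)$ a seed of width $k
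  \leq I$. The \emph{product-pseudo-codeword} based on $(c,g)$ is the wrapping
  of
  \begin{align*}
    \omega(i,x) \defeq c_i \textstyle\prod_{j \in [J]} g(x_j) \, .
  \end{align*}
\end{definition}

\begin{theorem}
  \label{theorem:product}
  This vector is a non-zero element of $\set{K}(\mH)$, and its pseudo-weight
  is at most $k \cdot w(g)^J$.
\end{theorem}

\begin{IEEEproof}
  At the check $(j,z)$, the values of $\omega$ are $c_i \, g(z_j - e_i)$, $i
  \in [I]$, times the common factor $\prod_{j' \neq j} g(z_{j'})$. Hence
  $\omega \in \set{K}_{J,I}$. Both norms factor, so $w(\omega) = w(c) \,
  w(g)^J \leq k \cdot w(g)^J$. Now apply Lemma~\ref{lemma:wrap}.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

We work out one seed and compare it with the determinant construction.

\begin{example}
  \label{example:hexagon}
  Let $c \defeq (1,1,1)$. Let $g(y) \defeq 2^{-\|y\|_1/2}$ for $y \in \Z^3$
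  with $y_0 + y_1 + y_2 = 0$, and $g(y) \defeq 0$ elsewhere. (Geometric decay
  also underlies the canonical completion of~\cite{VK05}.) If $z \in \Z^3$ has
  coordinate sum $1$, then $\|z - e_i\|_1 = \|z\|_1 \pm 1$, so the three
  values $g(z - e_i)$ are within a factor $2$ of each other and are balanced.
  For all other $z$ they vanish. Thus $(c,g)$ is a seed of width $3$.

  For $\ell \geq 1$, the support of $g$ has $6\ell$ points with $\|y\|_1 =
  2\ell$. Consequently $\|g\|_1 = 1 + \sum_\ell 6\ell \, 2^{-\ell} = 13$ and
  $\|g\|_2^2 = 1 + \sum_\ell 6\ell \, 4^{-\ell} = 11/3$. It follows that
  $\gamma \leq 507/11$, and that every $J \times I$ monomial matrix satisfies
  \begin{align*}
    \wmin(\mH) \leq 3 \cdot (507/11)^J .
  \end{align*}
  This is less than $(J{+}1)!$ for all $J \geq 120$.
\end{example}

\begin{example}
  \label{example:cramer}
  Let $X$ be a $J \times I$ matrix of indeterminates. Following~\cite{MD01},
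  let $f(i,\cdot)$, $i \in [J{+}1]$, list the coefficients of $(-1)^i$ times
  the minor of $X$ with columns $[J{+}1] \setminus \{i\}$, and let $f(i,\cdot)
  \defeq 0$ for $i > J$. Laplace expansion gives $f \in \set{Z}_{J,I}$. If
  $\mH$ is $1$-generic, then $\sigma$ is injective on zero-one matrices, so
  $f$ wraps to a null vector of $\mH$ with $(J{+}1)!$ non-zero components, all
  equal to $\pm 1$.

  The minimum of $w$ over the real null space is attained at a vertex of the
  intersection of that space with the unit $1$-norm ball. Such a vertex has
  inclusion-minimal support, so its support lies in a set $\set{S}$ consisting
  of a column basis and one more column. By Cramer's rule, its absolute value
  is proportional to the non-zero absdet-pseudo-codeword based on $\set{S}$.
  Hence $\wdet(\mH)$ is the minimum of $w$ over the real null space, and
  $\wdet(\mH) \leq (J{+}1)!$ for $1$-generic $\mH$.
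\end{example}

\section{Properties of Product-Pseudo-Codewords}
\label{sec:properties}

We now show that no construction achieves a smaller exponential rate for all
monomial matrices. Four auxiliary results come first.

\begin{lemma}
  \label{lemma:seeds}
  We have $\gamma \geq 5$, and $\gamma$ is also the infimum of $w(g)$ over the
  seeds of finite width.
\end{lemma}

\begin{IEEEproof}
  Let $(c,g)$ be a seed. After scaling, relabeling, and translating, we have
  $\sum_i c_i = 1$, $\theta \defeq c_0 = \max_i c_i$, and $g(0) = \|g\|_\infty
  = 1$. Let $m_\ell$ be the sum of $g(y)$ over all $y$ with $y_0 = \ell$.

  Balance at $z = e_i$ gives $c_i \leq \theta \sum_{i' \neq i} g(e_i -
  e_{i'})$. So the points $e_i - e_{i'}$, $i \neq i'$, have total mass at
  least $1/\theta$, and $m_1 \geq 1$. Summing the inequality for index $0$
  over all $z$ with $z_0 = \ell + 1$ gives $\theta m_\ell \leq (1-\theta)
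  m_{\ell+1}$. As $g$ is summable, this forces $\theta < 1/2$, and
  $\sum_{\ell \geq 2} m_\ell \geq \theta/(1-2\theta)$. Therefore
  \begin{align*}
    w(g) \geq \|g\|_1
      \geq 1 + \frac{1}{\theta} + \frac{\theta}{1-2\theta}
      = 5 + \frac{(1-3\theta)^2}{\theta(1-2\theta)} \geq 5 \, .
  \end{align*}

  For the second claim we truncate the seed and repair it. Since $\theta <
  1/2$, there are $k_0$ and $\lambda \in (0,1)$ such that $c_i \leq \theta/2$
  for $i \geq k_0$ and
  \begin{align*}
    \delta \defeq \lambda \textstyle\sum_{i < k_0} c_i - 2\theta/\lambda > 0 .
  \end{align*}
  Let $k > k_0$. For $y \in \Z^k$ with $y_i \geq 0$ for all $i \geq k_0$, let
  \begin{align*}
    h(y) \defeq \prod_{i < k_0} \lambda^{|y_i|}
                \prod_{k_0 \leq i < k} (c_i/\theta)^{y_i} ,
  \end{align*}
  where $0^0 = 1$, and let $h(y) \defeq 0$ otherwise. Then $h(0) = 1$, and
  $\|h\|_1$ is bounded independently of $k$.

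  For non-negative $u$ on $\Z^k$, let $(\Delta u)(z)$ be the slack of $(c_i \,
  u(z-e_i))_{i \in [k]}$. If $h(z) = 0$, then all $c_i \, h(z-e_i)$ vanish.
  Otherwise $c_i \, h(z-e_i)/h(z)$ lies in $[\lambda c_i, c_i/\lambda]$ for $i
  < k_0$ and in $\{0, \theta\}$ for $i \geq k_0$. Hence $\Delta h \geq \delta
  h$.

  Let $g_k$ be obtained from $g$ by summing out the coordinates $i \geq k$,
  and let $\tau \defeq \sum_{i \geq k} c_i$. Summing the seed inequalities in
  the same way gives $\Delta g_k \geq -\tau g_k$. The convolution $g_k * h$
  satisfies $\Delta(g_k * h) \geq \delta \, g_k * h \geq \delta g_k$.
  Therefore $g' \defeq g_k + (\tau/\delta) \, g_k * h$ and $(c_i)_{i \in [k]}$
  form a seed of width $k$. Finally, $\|g'\|_2 \geq \|g\|_2$, and $\|g'\|_1
  \to \|g\|_1$ as $k \to \infty$.
\end{IEEEproof}

The following lemma is a discrete instance of concentration
compactness~\cite{Lions84}.

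\begin{lemma}
  \label{lemma:limits}
  Let $\varphi_n : G \to G_n$ be homomorphisms of countable abelian groups,
  with $G$ infinite, such that for every non-zero $a \in G$ we have
  $\varphi_n(a) \neq 0$ for all large $n$. Let $\set{I}$ be a finite set, and
  let $f_n : \set{I} \times G_n \to \R$ satisfy $\|f_n\|_1 = 1$. A \emph{local
  limit} is a pointwise limit, along a subsequence, of the functions $(i,a)
  \mapsto f_n(i, u_n + \varphi_n(a))$ for some $u_n \in G_n$. If every local
  limit $f$ satisfies $\|f\|_2 \leq \kappa \|f\|_1$, where $\kappa > 0$, then
  $\limsup_n \|f_n\|_2 \leq \kappa$.
\end{lemma}

\begin{IEEEproof}
  Pass to a subsequence that attains the upper limit. List the elements of
  $G_n$ as $u_{n,0}, u_{n,1}, \ldots$ in order of non-increasing mass $\sum_i
  |f_n(i,u)|$. By a diagonal argument we may assume that, for every $t$, the
  centers $u_{n,t}$ give a local limit $f^{(t)}$. We may also assume that, for
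  all $t$, $t'$, and $a$, the equation $u_{n,t'} = u_{n,t} + \varphi_n(a)$ is
  eventually true or eventually false.

  Call $t$ and $t'$ equivalent if this equation is eventually true for some
  $a$, and let $\set{T}$ be a set of class representatives. Any two distinct
  pairs $(t,a) \in \set{T} \times G$ eventually give distinct points $u_{n,t}
  + \varphi_n(a)$, so $\sum_{t \in \set{T}} \|f^{(t)}\|_1 \leq 1$. For fixed
  $L$, each of the first $L$ listed points is eventually given by one fixed
  such pair. The other points have mass at most $1/L$ each, and contribute at
  most $1/L$ to $\|f_n\|_2^2$. Hence $\lim_n \|f_n\|_2^2 \leq \sum_{t \in
  \set{T}} \|f^{(t)}\|_2^2 + 1/L \leq \kappa^2 + 1/L$.
\end{IEEEproof}

\begin{lemma}
  \label{lemma:transfer}
  Fix $J$, $I$, and $W > 0$. If all non-zero elements of $\set{K}_{J,I}$ have
  pseudo-weight at least $W$, then there is an $N$ such that, for every
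  $N$-generic $J \times I$ monomial matrix $\mH$, all non-zero elements of
  $\set{K}(\mH)$ have pseudo-weight at least $W/2$. The same holds for
  $\set{Z}_{J,I}$ and the real null space of $\mH$.
\end{lemma}

\begin{IEEEproof}
  Otherwise take a counterexample of unit $1$-norm for every $N$, and let
  $\varphi_N$ be the corresponding map $\sigma$. Every check is a closed
  condition on finitely many values, so all local limits lie in
  $\set{K}_{J,I}$ or $\set{Z}_{J,I}$, respectively. Lemma~\ref{lemma:limits}
  with $\kappa = W^{-1/2}$ gives a contradiction.
\end{IEEEproof}

In a seed, the column index $i$ and the position $y$ are independent. The next
lemma says that near-independence is almost as restrictive.

\begin{lemma}
  \label{lemma:stability}
  For every $\eta > 0$ there is a $\delta > 0$ such that the following holds
  for all $I$. Let $\mu$ be a probability mass function on $[I] \times \Z^I$,
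  with marginals $c$ and $g$, such that $(\mu(i, z-e_i))_i$ is balanced for
  all $z$. If
  \begin{align*}
    D(\mu) \defeq \textstyle\sum_y \max_i \big| \mu(i,y) - c_i \, g(y) \big|
           \leq \delta \, ,
  \end{align*}
  then $\|g\|_2 \leq \gamma^{-1/2} + \eta$.
\end{lemma}

\begin{IEEEproof}
  Suppose that $D(\mu_n) \to 0$ while the marginals $c^{(n)}$ and $g^{(n)}$
  satisfy $\|g^{(n)}\|_2 > \gamma^{-1/2} + \eta$. Relabel so that $c^{(n)}$ is
  non-increasing, extend $c^{(n)}$ and $g^{(n)}$ by zeros to all $i \geq 0$
  and to $\Lambda$, and pass to a subsequence along which $c^{(n)} \to c$
  pointwise. The points $y + e_i - e_{i'}$ are distinct for distinct ordered
  pairs $i \neq i'$, so balance at the points $y + e_i$ gives
  \begin{align*}
    g^{(n)}(y) \leq \sum_{i \neq i'} \mu_n(i', y + e_i - e_{i'})
               \leq c^{(n)}_0 + D(\mu_n) \, .
  \end{align*}
  Since $\|g^{(n)}\|_\infty \geq \|g^{(n)}\|_2^2 > \eta^2$, we obtain $c \neq
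  0$. Moreover, for all $z$ and $i$,
  \begin{align*}
    c^{(n)}_i g^{(n)}(z - e_i)
      \leq \sum_{i' \neq i} c^{(n)}_{i'} g^{(n)}(z - e_{i'}) + D(\mu_n) \, ,
  \end{align*}
  and the terms with $i' \geq L$ add up to at most $c^{(n)}_L \leq 1/L$. Thus
  $(c,g)$ is a seed for every non-zero local limit $g$ of the $g^{(n)}$, where
  $\varphi_n$ is the identity on $\Lambda$. Lemma~\ref{lemma:limits} with
  $\kappa = \gamma^{-1/2}$ gives a contradiction.
\end{IEEEproof}

Let $F$ be a non-zero, absolutely summable function of $x \in \Z^{J \times
I}$, and possibly also of a column index. Its \emph{slice} $F^{j,y}$ is the
restriction to $x_j = y$, and its $j$-th \emph{row marginal} is $g_j(y) \defeq
\|F^{j,y}\|_1 / \|F\|_1$. Because $\|F\|_2^2 = \sum_y \|F^{j,y}\|_2^2$, we
have, for every $j$,
\begin{align}
  w(F) \geq w(g_j) \cdot \inf_{y :\, F^{j,y} \neq 0} w(F^{j,y}) \, .
  \label{eq:slicing}
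\end{align}

In the next proof, a suitable row is found by the conditioning argument known
as the pinning lemma~\cite{Montanari08,RT12}.

\begin{theorem}
  \label{theorem:rate}
  For every $\varepsilon \in (0,1)$ there is a $J_0$ such that the following
  holds for all $I > J \geq J_0$. Every $J \times I$ monomial matrix $\mH$
  satisfies $\wmin(\mH) \leq (\gamma+\varepsilon)^J$. There is an $N =
  N(J,I,\varepsilon)$ such that every $N$-generic one satisfies $\wmin(\mH)
  \geq (\gamma-\varepsilon)^J$.
\end{theorem}

\begin{IEEEproof}
  By Lemma~\ref{lemma:seeds}, some seed of finite width $k$ has $w(g) \leq
  \gamma + \varepsilon/2$. For large $J$ we have $k \leq I$ and $k (\gamma +
  \varepsilon/2)^J \leq (\gamma+\varepsilon)^J$, so
  Theorem~\ref{theorem:product} gives the upper bound.

  For the lower bound, let $\omega \in \set{K}_{J,I}$ with $\|\omega\|_1 = 1$,
  and draw $(i,x)$ according to $\omega$. For $0 \leq j \leq J$, let $p_j \in
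  \R^I$ be the conditional distribution of $i$ given $x_0, \ldots, x_{j-1}$.
  These vectors form a martingale with $\|p_j\|_2 \leq 1$. Its increments are
  orthogonal, so some $j \in [J]$ satisfies $\E \|p_{j+1} - p_j\|_2^2 \leq
  1/J$.

  Let $\mu$ be the conditional distribution of $(i, x_j)$ given $x_0, \ldots,
  x_{j-1}$, and let $g$ be its second marginal. Summing the checks $(j,z)$
  over $z_{j+1}, \ldots, z_{J-1}$ shows that $\mu$ has the balance property of
  Lemma~\ref{lemma:stability}. Moreover,
  \begin{align*}
    \E D(\mu) = \E \|p_{j+1} - p_j\|_\infty \leq J^{-1/2} .
  \end{align*}
  The row marginal of $\omega$ is $g_j = \E g$, and always $\|g\|_2 \leq 1$.
  Lemma~\ref{lemma:stability} and Markov's inequality therefore give
  \begin{align*}
    \|g_j\|_2 \leq \E \|g\|_2
              \leq \gamma^{-1/2} + \eta + \delta^{-1} J^{-1/2} .
  \end{align*}
  Taking $\eta$ small, we find a $J_1$, depending only on $\varepsilon$, such
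  that $w(g_j) \geq \gamma - \varepsilon/2$ whenever $J > J_1$.

  The slices of $\omega$ lie in $\set{K}_{J-1,I}$. By~\eqref{eq:slicing} and
  induction, $w(\omega) \geq (\gamma - \varepsilon/2)^{J - J_1}$ for $J \geq
  J_1$. This is at least $2 (\gamma-\varepsilon)^J$ for large $J$, and
  Lemma~\ref{lemma:transfer} completes the proof.
\end{IEEEproof}

\section{Lower Bounds for Absdet-Pseudo-Codewords \\
         and Perm-Pseudo-Codewords}
\label{sec:lower}

We begin with permanents, for which a counting argument suffices.

\begin{theorem}
  \label{theorem:perm}
  Every perm-pseudo-codeword $\omega$ of a $2$-generic $J \times I$ monomial
  matrix $\mH$ satisfies $\|\omega\|_1 \geq J! \, \|\omega\|_\infty$. In
  particular, $\wperm(\mH) \geq J!$.
\end{theorem}

\begin{IEEEproof}
  Let $\omega$ be based on $\set{S}$, and consider the matchings in the Tanner
  graph that match every check to a bit in $\set{S}$. Each of them leaves one
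  bit of $\set{S}$ free, and $\omega_v$ counts those that leave $v$ free.

  Fix $v_0 = (i_0,t_0) \in \set{S}$. Take a matching $M$ that leaves $v_0$
  free and an ordering $j_1, \ldots, j_J$ of $[J]$. For $\ell = 1, \ldots, J$,
  let $b_\ell$ be the check in block row $j_\ell$ that is adjacent to the free
  bit $v_{\ell-1}$. Let $v_\ell = (i_\ell, t_\ell)$ be the partner of
  $b_\ell$, and rematch $b_\ell$ to $v_{\ell-1}$. This frees $v_\ell$, and
  $i_\ell \neq i_{\ell-1}$. The checks $b_\ell$ are distinct, so the final
  matching $M'$ matches $b_\ell$ to $v_{\ell-1}$ for every $\ell$. Its free
  bit $v_J$ satisfies $t_J - t_0 = \sigma(x)$, where $x_{j_\ell} \defeq
  e_{i_{\ell-1}} - e_{i_\ell}$.

  We claim that $M'$ determines $M$ and the ordering. It determines $v_J$, and
  hence $x$, because $\|x\|_\infty \leq 1$ and $\mH$ is $2$-generic. Once
  $v_{\ell-1}$ is known, its partner in $M'$ reveals $b_\ell$ and $j_\ell$.
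  Then $x_{j_\ell}$ reveals $i_\ell$, and so $v_\ell$. Thus all steps can be
  identified and undone. It follows that $J! \, \omega_{v_0} \leq
  \|\omega\|_1$.
\end{IEEEproof}

For determinants we slice row by row, as in~\cite{DKW23}, and show that some
row marginal is spread over almost $J$ points. The first step uses the
classical fact that a polynomial with a zero of high order at $1$ cannot be
dominated by its constant term (see, e.g.,~\cite{BEK99}).

\begin{lemma}
  \label{lemma:sums}
  Let $q \geq 1$ be an integer, and let $f$ be a non-zero, absolutely summable
  function on a product of $d$ countable sets, each with one marked element.
  Assume that summing $f$ over any $q{+}1$ coordinates, with the others fixed,
  gives zero. Let $V(x)$ be the number of coordinates of $x$ that differ from
  the marked element. If $x$ has distribution $|f|/\|f\|_1$, then
  \begin{align*}
    d \leq 20 \E V + 36 q \, .
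  \end{align*}
\end{lemma}

\begin{IEEEproof}
  Let $m_t$ be the probability that $V = t$, and call $t$ small if $10t + 18q
  \leq d$. Take $x$ with $V(x) = t$ small, and a set $\set{B}$ of $2q$
  coordinates at which $x$ is marked. Write $x' \sim_{\set{A}} x$ if $x'$
  agrees with $x$ outside $\set{A}$. Then
  \begin{align*}
    P(s) &\defeq \sum_{x' \sim_{\set{B}} x} f(x') \, s^{V(x') - t} \\
         &= \sum_{\set{A} \subseteq \set{B}}
              s^{|\set{A}|} (1-s)^{2q - |\set{A}|}
              \sum_{x' \sim_{\set{A}} x} f(x') \, .
  \end{align*}
  The inner sum vanishes for $|\set{A}| > q$, so $P(s)/(1-s)^q$ is a
  polynomial. Its value at $0$ is $f(x)$, and the maximum principle on $|s|
  \leq 9$ yields
  \begin{align*}
    |f(x)| \leq 8^{-q} \sum_{x' \sim_{\set{B}} x} |f(x')| \, 9^{V(x')-t} .
  \end{align*}

  Sum this over all pairs $(x, \set{B})$ with $V(x) = t$. Each $x$ occurs
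  $\binom{d-t}{2q}$ times on the left. Each $x'$ with $V(x') = t+u$ occurs
  $\binom{t+u}{u} \binom{d-t-u}{2q-u}$ times on the right. The second count
  divided by the first is
  \begin{align*}
    \binom{2q}{u} \frac{\binom{t+u}{u}}{\binom{d-t}{u}}
      \leq \binom{2q}{u} \Big( \frac{t+2q}{d-t} \Big)^{u}
      \leq \binom{2q}{u} 9^{-u} ,
  \end{align*}
  because $t$ is small. Hence $m_t \leq 8^{-q} \sum_{u=0}^{2q} \binom{2q}{u}
  m_{t+u}$. Summing over $t$ shows that $V$ is small with probability at most
  $8^{-q} 4^q \leq 1/2$. Therefore $\E[10V + 18q] \geq d/2$.
\end{IEEEproof}

Call a complex matrix \emph{unimodular} if all its entries have absolute value
$1$. Let $\set{D}_{J,I}$ be the set of absolutely summable $F : \Z^{J \times
I} \to \R$ whose Fourier series
\begin{align*}
  \hat F(X) \defeq \textstyle\sum_x F(x) \prod_{j,i} X_{j,i}^{x_{j,i}}
\end{align*}
vanishes at every unimodular $J \times I$ matrix $X$ with linearly dependent
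rows. For $J \geq 2$, the slices of such an $F$ lie in $\set{D}_{J-1,I}$.
Indeed, if the rows other than $X_j$ are dependent, then $\hat F$ vanishes for
every value of $X_j$, and so do its Fourier coefficients with respect to
$X_j$.

\begin{lemma}
  \label{lemma:vanishing}
  Every non-zero $F \in \set{D}_{J,I}$ satisfies
  \begin{align*}
    w(F) \geq J! \, / \, \big( C_0 \ln(2J) \big)^J ,
      \qquad C_0 \defeq 2 \cdot 92^2 .
  \end{align*}
\end{lemma}

\begin{IEEEproof}
  We first show that the row marginals satisfy
  \begin{align}
    \textstyle\sum_{(j,y) \in \set{Y}} g_j(y) \leq 92 \sqrt{|\set{Y}|}
    \label{eq:spread}
  \end{align}
  for every finite non-empty $\set{Y} \subseteq [J] \times \Z^I$.

  Let $q \defeq \lceil \sqrt{|\set{Y}|} \rceil$. For a map $\pi : [I] \to
  [q]$, let $\pi_* : \Z^I \to \Z^q$ be the homomorphism with $\pi_*(e_i) =
  e_{\pi(i)}$. Partition $\Z^{J \times I}$ into cells $\set{F}_0 \times \cdots
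  \times \set{F}_{J-1}$, where each $\set{F}_j$ is a fiber of $\pi_*$. Within
  a cell, summing $F$ over any $q{+}1$ rows gives zero. To see this, fix the
  other rows, which leaves an element of $\set{D}_{q+1,I}$. Evaluate its
  Fourier series at $X_{j,i} = T_{j,\pi(i)}$, where $T$ is any unimodular
  $(q{+}1) \times q$ matrix. This $X$ has rank at most $q$, so the result is
  zero for all $T$. The sums in question are its Fourier coefficients with
  respect to $T$.

  In a given cell, call row $j$ active if $\set{F}_j$ contains some $y$ with
  $(j,y) \in \set{Y}$, and mark one such $y$. For $x$ in the cell, every row
  $j$ with $(j,x_j) \in \set{Y}$ is active. The number of active rows in which
  $x$ differs from the marked element is at most
  \begin{align*}
    R(x) \defeq \# \big\{ (j,y) \in \set{Y} \bigm|
                 y \neq x_j, \ \pi_*(y - x_j) = 0 \big\} .
  \end{align*}
  Draw $x$ according to $|F|/\|F\|_1$, condition on its cell and on its
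  inactive rows, and apply Lemma~\ref{lemma:sums} to the active rows.
  Averaging gives
  \begin{align*}
    \textstyle\sum_{(j,y) \in \set{Y}} g_j(y) \leq 20 \E R + 36 q \, .
  \end{align*}
  Now choose $\pi$ uniformly at random. If $v \in \Z^I$ has $v_i \neq 0$,
  then, given the other values of $\pi$, at most one value of $\pi(i)$ makes
  $\pi_*(v)$ zero. So the average of $\E R$ over $\pi$ is at most
  $|\set{Y}|/q$. Since $\sqrt{|\set{Y}|} \leq q \leq 2\sqrt{|\set{Y}|}$, this
  proves~\eqref{eq:spread}.

  Arrange all the numbers $g_j(y)$, whose sum is $J$, as $a_1 \geq a_2 \geq
  \cdots$. Then $a_t \leq J/t$, and $a_t \leq 92/\sqrt{t}$
  by~\eqref{eq:spread}. Using the second bound for $t \leq J^2$ and the first
  for $t > J^2$, we get
  \begin{align*}
    \textstyle\sum_j \|g_j\|_2^2 \leq 92^2 (1 + 2 \ln J) + 1
                                 \leq C_0 \ln(2J) \, .
  \end{align*}
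  Thus some row has $w(g_j) \geq J / (C_0 \ln(2J))$. The lemma follows
  from~\eqref{eq:slicing} by induction on $J$, the case $J = 1$ being trivial.
\end{IEEEproof}

\begin{theorem}
  \label{theorem:absdet}
  Let $C \defeq 2 C_0$. For all $2 \leq J < I$ there is an $N = N(J,I)$ such
  that every $N$-generic $J \times I$ monomial matrix $\mH$ satisfies
  \begin{align*}
    J! \, / \, \big( C \ln(2J) \big)^J \leq \wdet(\mH) \leq (J{+}1)! \, .
  \end{align*}
  The lower bound holds for every non-zero real null vector of $\mH$.
\end{theorem}

\begin{IEEEproof}
  The upper bound was shown in Example~\ref{example:cramer}. Let $f \in
  \set{Z}_{J,I}$ and $F_i \defeq f(i,\cdot)$. The check equations say that
  \begin{align}
    \textstyle\sum_i X_{j,i} \hat F_i(X) = 0
    \label{eq:fourier:checks}
  \end{align}
  for all $j$ and all unimodular $X$. Suppose that $\lambda X = 0$ for a row
  vector $\lambda$ with $\lambda_j \neq 0$, and fix $i$. Let $X'$ be obtained
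  from $X$ by slightly rotating the entry $X_{j,i}$. Then $\lambda X'$ is a
  non-zero multiple of $e_i$, so~\eqref{eq:fourier:checks} at $X'$ gives $\hat
  F_i(X') = 0$. By continuity, $\hat F_i(X) = 0$. Hence $F_i \in
  \set{D}_{J,I}$.

  With $W$ denoting the bound in Lemma~\ref{lemma:vanishing}, we obtain
  $\|f\|_2^2 \leq \sum_i \|F_i\|_1^2 / W \leq \|f\|_1^2 / W$. The claim now
  follows from Lemma~\ref{lemma:transfer}.
\end{IEEEproof}

\begin{remark}
  On non-negative vectors the $1$-norm is additive and the $2$-norm is
  subadditive, so a sum is never lighter than its lightest term. For
  sufficiently generic $\mH$, the lower bound of
  Theorem~\ref{theorem:absdet} therefore holds on the whole cone generated by
  the absdet-pseudo-codewords and the perm-pseudo-codewords. For large $J$,
  this cone does not contain the vector of Example~\ref{example:hexagon}.
\end{remark}

\section{Conclusions}
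\label{sec:conclusions}

For sufficiently generic monomial matrices of large column weight $J$, the
minimum pseudo-weight is $\gamma^{J+o(J)}$. Product-pseudo-codewords attain
this rate, whereas non-zero absdet-pseudo-codewords and perm-pseudo-codewords
have pseudo-weight at least $(J!)^{1-o(1)}$.

The separation is asymptotic. Our explicit bound does not improve on
$(J{+}1)!$ at the column weights used in practice, and we do not know the
smallest $J$ for which an improvement is possible. We have only located
$\gamma$ between $5$ and $507/11$, and the values of $N$ in
Theorems~\ref{theorem:rate} and~\ref{theorem:absdet} come from compactness and
are not explicit. It also remains open whether the logarithm in
Theorem~\ref{theorem:absdet} can be removed.

\end{document}
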